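\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks,linkcolor=cyan,citecolor=cyan]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tn}[1]{\Vert #1\Vert_{\mathbb{T}}}

\begin{document}
\title{\bf A Local Limit Theorem at Exponentially Small Scales for the Largest Eigenvalue of Noncentral Random Matrices}
\author{Claude}
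\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\small{\bf Abstract:} Let $X$ be a $p\times n$ matrix of independent, identically distributed real subgaussian entries with fixed mean $\mu>0$ and variance $\sigma^2>0$, where $p/n$ stays away from $0$ and $\infty$. The largest eigenvalue of $W=XX^T/n$ is known to be asymptotically normal. We prove that the normal law remains valid on exponentially short intervals: for every bounded interval $I$, the probability that $\lambda_1(W)\in I$ differs from its normal approximation by at most $C|I|/n+Ce^{-cn}$. No smoothness is assumed, so the entries may be Bernoulli. The same estimate holds for the corresponding symmetric matrices with zero diagonal, and in particular for the spectral radius of the random graph $G(n,q)$ with fixed $q\in(0,1)$. For square Bernoulli$(1/2)$ matrices $X$, the term $e^{-cn}$ cannot be replaced by $e^{-4n\log n}$.

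}

\section{Introduction}

Let $\xi$ be a real random variable with mean $\mu$ and variance $\sigma^2$. Let $X$ be a $p\times n$ matrix whose entries are independent copies of $\xi$, and put $W=XX^T/n$. We also consider the symmetric $n\times n$ matrix $S$ with zero diagonal and independent copies of $\xi$ above the diagonal. When dealing with $S$ we set $p=n$. Throughout we assume that, for some constant $K$,
\begin{equation}\label{ass}
K^{-1}\le \mu,\ \sigma,\ p/n\le K,\qquad \E\exp(\xi^2/K^2)\le 2 .
\end{equation}

The largest eigenvalue of a symmetric matrix $A$ is denoted by $\lambda_1(A)$, and $\one$ is a vector of ones. We write $|\cdot|$ for the Euclidean norm and for the length of an interval. The operator, Hilbert--Schmidt and $L^q$ norms are $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_q$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $K$ unless stated otherwise. The abbreviation w.o.p.\ (with overwhelming probability) means with probability at least $1-Ce^{-cn}$.

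For centered Gaussian entries, $\lambda_1(W)$ has Tracy--Widom fluctuations \cite{john}. A positive mean makes the fluctuations normal. F\"uredi and Koml\'os \cite{fk} discovered this for $S$ with bounded entries, using the von Mises iteration started at $\one$. Sparse graphs were treated in \cite{ekyy}. Silverstein \cite{silv} obtained the analogous result for the largest singular value of $X$ under a fourth moment condition, and Bryc and Silverstein \cite{bs} extended it to means of finite rank. For Gaussian entries, Cheng and Song \cite{cs} used two von Mises steps to approximate $\lambda_1(W)$, within order $\sqrt p/n$ in probability, by an asymptotically normal variable. In the related spiked covariance model, first order Edgeworth corrections were found by Yang and Johnstone \cite{yj} for Gaussian data, and by Wei, Hu and Bai \cite{whb} for laws with an absolutely continuous component.

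These results locate the distribution of the eigenvalue to at most polynomial precision. When $\xi$ is discrete, so is the eigenvalue, and the normal law has to fail on short enough intervals. For a standardized sum of $n^2$ Bernoulli variables it fails at length $1/n$. The question studied here is where it fails for $\lambda_1$. Our main result shows that it survives down to exponentially small lengths.

\begin{theorem}\label{main}
Assume \eqref{ass}, and consider either of the following cases:
\begin{itemize}
\item[\rm(i)] $\lambda=\lambda_1(W)$, and $Z$ is normal with mean $p\mu^2+(1+p/n)\sigma^2$ and variance $4\mu^2\sigma^2p/n$;
\item[\rm(ii)] $\lambda=\lambda_1(S)$, and $Z$ is normal with mean $(n-1)\mu+\sigma^2/\mu$ and variance $2\sigma^2$.
\end{itemize}
There are $c,C>0$, depending only on $K$, such that for every bounded interval $I$,
\begin{equation}\label{llt}
\big|\PP(\lambda\in I)-\PP(Z\in I)\big|\le \frac{C|I|}{n}+Ce^{-cn}.
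\end{equation}
\end{theorem}

Thus $\PP(\lambda\in I)=(1+O(1/n))\,\PP(Z\in I)$ for all intervals of length at least $e^{-cn/2}$ inside a window of fixed width around $\E Z$, and every atom of $\lambda$ is exponentially small. The lower bound contained in \eqref{llt} has a deterministic consequence.

\begin{corollary}\label{cor}
For each $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ such that, for all large $n$, every real number in $[\varepsilon n,(1-\varepsilon)n]$ lies within $e^{-c_\varepsilon n}$ of the spectral radius of a graph on $n$ vertices.
\end{corollary}

The exponent in \eqref{llt} is best possible up to a factor of order $\log n$.

\begin{proposition}\label{atom}
If $\xi$ is uniform on $\{0,1\}$ and $p=n$ is even, then $\PP(\lambda_1(W)=n/4)\ge n^{-3n}$.
\end{proposition}

We do not know whether $n$ or $n\log n$ is the true order. The theorem says nothing about $\mu=0$ or about sparse graphs.

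The closest earlier results at exponentially small scales concern the least singular value. Rudelson and Vershynin \cite{rv} bounded its lower tail with an exponentially small error. Campos, Jenssen, Michelen and Sahasrabudhe \cite{cjms1,cjms2} did so for symmetric matrices, following Vershynin \cite{ver}. For independent entries, Sah, Sahasrabudhe and Sawhney \cite{sss} obtained the asymptotics of this tail. We know of no previous local limit theorem at such scales for the largest eigenvalue of a discrete random matrix.

No fixed number of von Mises steps can prove Theorem \ref{main}. For entries in $\{0,1\}$, each approximant $\one^TW^{r+1}\one/\one^TW^r\one$ takes only polynomially many values. The proof therefore has two parts. In the first, each term of the von Mises expansion is shown to damp the characteristic function on its own range of frequencies. This gives the normal law at resolution $n^{-9}$. In the second, we let $\lambda(\tau)$ be the largest singular value of $X$, or the largest eigenvalue of $S+\mu\,\mathrm{Id}$, after adding $\tau$ to one of the independent entries. For an explicit signed kernel $k$ we prove
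\begin{equation}\label{smooth}
\PP(\lambda(0)\le s)=\int k(\tau)\,\PP(\lambda(\tau)\le s)\,d\tau+O(e^{-cn})\qquad\text{for all } s\in\R .
\end{equation}
It follows that the distribution function is exponentially close to one with no structure below the scale $n^{-9}$.

The first part uses decoupling in the manner of Berkowitz \cite{berk} and Sah and Sawhney \cite{ss}, who proved local limit theorems for subgraph counts. The second rests on showing that a resolvent vector has no arithmetic structure, a strategy that comes from \cite{ctv,rv,ver}. Here the spectral parameter has order $n$ while the noise has norm of order $\sqrt n$, so a direct net argument loses a factor $n^{cn}$. We avoid this loss with a density estimate that is sharp up to $C^n$. Its proof borrows the averaging over vectors of Tikhomirov \cite{tik}, the random rounding of Livshyts \cite{liv}, and the idea from \cite{cjms1} of estimating a small ball event jointly with a rank deficiency.

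\section{Preliminary results}

By enlarging $C$ in \eqref{llt}, we may assume that $n$ is large. We treat both cases through one symmetric matrix $A$. In case (i) put
\[
A=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\quad L=\mu\sqrt{pn},\quad
\ee,\ee'=\Big(\frac{\one}{\sqrt{2p}},\pm\frac{\one}{\sqrt{2n}}\Big),\quad
s_0=L+\frac{\sigma^2(p+n)}{2L},\quad \sigma_0^2=\sigma^2 .
\]
In case (ii) put
\[
A=S+\mu\,\mathrm{Id},\quad L=\mu n,\quad \ee=\one/\sqrt n,\quad \ee'=0,\quad s_0=L+\sigma^2/\mu,\quad \sigma_0^2=2\sigma^2 .
\]
Let $H=A-\E A$. In both cases
\[
\E A=L(\ee\ee^T-\ee'\ee'^T),\qquad L\asymp n,\qquad s_0=L+\E|H\ee|^2/L+O(1/n).
\]
A pair $\{i,j\}$ is called an \emph{edge} if $A_{ij}$ is one of the copies of $\xi$.

Let $\varphi$ be the characteristic function of $\xi-\mu$, so that $1-|\varphi(t)|^2\ge ct^2$ for $|t|\le c$. Let $\gamma_\eta$ be the density of $N(0,\eta^2\mathrm{Id})$ in any dimension, and let $\ind$ denote an indicator. We use the Hanson--Wright inequality and the standard norm bound for subgaussian matrices \cite[Theorems 6.2.1 and 4.4.5]{hdp}. By the latter, $H$ and each of its submatrices $B$ satisfy
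\begin{equation}\label{norm}
\|B\|\le C_1\sqrt n\ \text{ w.o.p.},\qquad (\E\|B\|^q)^{1/q}\le C\sqrt{n+q}\quad(q\ge1).
\end{equation}

The first three lemmas deal with polynomial scales.

\begin{lemma}\label{mises}
W.o.p.\ $|\lambda_1(A)-P(H)|\le Cn^{-21}$, where $P(H)=L+\sum_{k=1}^{44}L^{1-k}P_k(H)$. Here $P_k(H)-\ee^TH^k\ee$ is a linear combination, with bounded coefficients, of products of at least two factors $g^TH^jg'$, with $g,g'\in\{\ee,\ee'\}$ and with exponents $j\ge1$ that sum to $k$.
\end{lemma}

\begin{proof}
Suppose that $\|H\|\le C_1\sqrt n$, and let $N_r=\ee^T(A/L)^{2r}\ee$. We have $\lambda_1(A)=L+O(\sqrt n)$, and all eigenvalues other than $\pm\lambda_1(A)$ are $O(\sqrt n)$. Since $|A\ee|=L+O(\sqrt n)$, the eigenvalues $\pm\lambda_1(A)$ carry at least half of the spectral measure of $\ee$. Hence
\[
\lambda_1(A)=L\,(N_{23}/N_{22})^{1/2}+O(n^{-21}).
\]
Put $h=H/L$, and expand $N_r$ into words in $h$ and $\E A/L$. The words with a single run of $h$ contribute $\sum_{k=1}^{2r}(2r-k+1)\,\ee^Th^k\ee$. The word without $h$ contributes $1$. Every other word gives products of at least two factors $g^Th^jg'$. Now expand $(N_{23}/N_{22})^{1/2}$ in these factors, keeping the terms of degree at most $44$ in $h$. The error is $O(\|h\|^{45})$, and the coefficient of $\ee^Th^k\ee$ is $\frac12[(47-k)-(45-k)]=1$.
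\end{proof}

\begin{lemma}\label{poly}
Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi-\mu$, let $U=\sum t_i\xi_i$, and let $\Gamma=\sum(1-|\varphi(t_i)|^2)$. If $R$ is a real polynomial of degree at most $44$ in the $\xi_i$, then
\[
|\E e^{\ii U}|\le e^{-\Gamma/4},\qquad |\E R^je^{\ii U}|\le (C\|R\|_{2j})^j\,e^{-\Gamma/4}\quad(j\ge1).
\]
\end{lemma}

\begin{proof}
Write $e^{\ii U}=\prod(\varphi(t_i)+g_i)$, where the $g_i$ are independent and centered, with $\E|g_i|^2=1-|\varphi(t_i)|^2$. Expand the product. The terms containing more than $44j$ of the $g_i$ are orthogonal to $R^j$. The sum of the other terms has squared $L^2$ norm at most
\[
2^{44j}\prod\big(|\varphi(t_i)|^2+\tfrac12\E|g_i|^2\big)\le2^{44j}e^{-\Gamma/2}.
\]
The Cauchy--Schwarz inequality gives the result for every $j\ge0$.
\end{proof}

\begin{lemma}\label{low}
We have
\[
\int_{|t|\le n^{10}}\Big|\E e^{\ii t\lambda_1(A)}-e^{\ii ts_0-\sigma_0^2t^2/2}\Big|\,dt\le\frac Cn .
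\]
\end{lemma}

\begin{proof}
By Lemma \ref{mises} we may replace $\lambda_1(A)$ by $P=P(H)$.

\emph{Step 1: $|t|\le n^{1/4}$.} Write $P=s_0+U+R$ and $R=R_0+R_1$, where
\[
U=\ee^TH\ee,\qquad R_0=\frac{|H\ee|^2-\E|H\ee|^2}{L}+\frac{\ee^TH^3\ee}{L^2}.
\]
Each product term in $P_2$ or $P_3$ has a factor $g^THg'$, whose moments are bounded. With \eqref{norm} this gives $\|R_1\|_{12}\le C/n$. The linear map from the independent entries to $H\ee$ has norm $O(1)$ and rank $O(n)$. So the Hanson--Wright inequality and \eqref{norm} give $\|R_0\|_{12}\le Cn^{-1/2}$.

All edges have the same coefficient, of order $1/n$, in $U$. Hence $tU$ has $\Gamma\ge ct^2$, and
\[
\E e^{\ii tU}=\exp\big(-\sigma_0^2t^2/2+O((t^2+|t|^3)/n)\big).
\]
Expanding $e^{\ii tR}$ to order five and using Lemma \ref{poly}, we get
\[
\E e^{\ii t(U+R)}=\E e^{\ii tU}+\ii t\,\E R_0e^{\ii tU}+O\Big(\frac{|t|+t^2}{n}e^{-ct^2}+\frac{t^6}{n^3}\Big).
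\]
The functional $\E_tF=\E Fe^{\ii tU}/\E e^{\ii tU}$ factorizes over edges. On an edge it satisfies
\[
\E_tH_{ij}=O(|t|/n),\qquad \E_tH_{ij}^2=\sigma^2+O(|t|/n),\qquad \E_tH_{ij}^3=O(1).
\]
The forms $\ee^TH^2\ee$ and $\ee^TH^3\ee$ are sums over walks with weights $O(1/n)$, and $O(n^{j+1})$ of these walks have exactly $j$ distinct edges. Therefore
\[
\E_tR_0=O\Big(\frac{t^2+|t|}{n}+\frac{|t|^3+n|t|+n}{n^2}\Big).
\]
Thus this range of $t$ contributes $O(1/n)$ to the integral.

\emph{Step 2: $n^{1/4}\le|t|\le n^{10}$.} It is enough to show that $|\E e^{\ii tP}|\le e^{-c\sqrt n}$. Choose $1\le k\le20$ such that
\[
\Lambda:=|t|\,n^{-(k-1)/2}\in[n^{1/4},n^{3/4}].
\]
Take disjoint index sets $V_0,\dots,V_k$, of the same even size $\asymp n$, such that every pair in $V_{l-1}\times V_l$ is an edge. In case (i) they are taken alternately among the rows and the columns of $X$. Let $B_1$ be the $V_0\times V_1$ block of $H$. For $2\le l\le k$, take two independent copies of the $V_{l-1}\times V_l$ block, and let $B_l$ be their difference. Let $\Delta$ be the alternating sum of $P(H)$ over the $2^{k-1}$ choices of copies. By $k-1$ applications of the Cauchy--Schwarz inequality,
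\begin{equation}\label{weyl}
|\E e^{\ii tP}|^{2^{k-1}}\le\E\,\big|\E_{B_1}e^{\ii t\Delta}\big| .
\end{equation}

A monomial of $P$ survives in $\Delta$ only if it contains an entry from each of the blocks $2,\dots,k$. Hence $\Delta=\Delta_0+\ell+R$. Here $\Delta_0$ does not depend on $B_1$, the term $R$ comes from the $P_j$ with $j>k$, and $\ell$ comes from the monomials of $P_k$ that have exactly one entry in each of the $k$ blocks. A walk that stays in these blocks and uses none of them twice moves monotonically along $V_0,\dots,V_k$. Since $\ee$ and $\ee'$ are constant on each $V_l$,
\[
\ell=L^{1-k}\sum_\pi c_\pi\prod_{[i,j]\in\pi}\one^TB_i\cdots B_j\one,\qquad |c_\pi|\le Cn^{-\#\pi},
\]
where $\pi$ runs over the partitions of $\{1,\dots,k\}$ into intervals. The partition with one interval arises only from $\ee^TH^k\ee$, so its coefficient is $\asymp1/n$. Grouping the terms by their first interval gives
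\[
\ell=\one^TB_1y_1,\qquad y_k=\beta_k\one,\qquad y_{l-1}=\beta_{l-1}\one+B_ly_l .
\]
The scalar $\beta_l$ depends only on $B_{l+1},\dots,B_k$, and $\beta_k\asymp n^{-k}$. By \eqref{norm}, w.o.p.\ $|\beta_l|\le Cn^{-k+(k-l)/2}$ for all $l$, and so $|y_1|\le Cn^{-k/2}$.

For a lower bound, split $V_{l-1}$ into pairs and condition on $y_l$, which is independent of $B_l$. The differences of paired coordinates of $y_{l-1}$ do not involve $\beta_{l-1}$. They are independent, with variance $4\sigma^2|y_l|^2$ and fourth moment $O(|y_l|^4)$. By the Paley--Zygmund and Chernoff inequalities, w.o.p.\ at least $cn$ coordinates of $y_{l-1}$ exceed $c|y_l|$ in modulus. By induction, w.o.p.\ at least $cn$ coordinates of $y_1$ exceed $cn^{-(k+1)/2}$ in modulus; for $k=1$ this is immediate. By the upper bound on $|y_1|$, at least half of them have modulus $\asymp n^{-(k+1)/2}$.

Consequently, w.o.p.\ $cn^2$ entries of $B_1$ have coefficients of modulus $\asymp\Lambda/n=o(1)$ in $t\ell$, and then $t\ell$ has $\Gamma\ge c\Lambda^2$. Also, w.o.p.\ the variables other than $B_1$ are such that
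\[
|R|\le C\sum_{j=k+1}^{44}n^{1-j}(\sqrt n+\|B_1\|)^j\quad\text{for all }B_1 .
\]
Conditionally on them, \eqref{norm} gives $\|tR\|_{2n}\le C\Lambda$. Expanding $e^{\ii tR}$ to order $n-1$ and applying Lemma \ref{poly}, we obtain
\[
|\E_{B_1}e^{\ii t\Delta}|\le e^{C\Lambda-c\Lambda^2}+(C\Lambda)^n/n!\le e^{-c\sqrt n}.
\]
Together with \eqref{weyl}, this completes the proof.
\end{proof}

We turn to exponential scales. For $y\in\R^d$ let $\tn y=\operatorname{dist}(y,2\pi\Z^d)$. Let $\xi'$ be an independent copy of $\xi$. Choose $C_0$ such that
\[
4\nu:=\PP(C_0^{-1}\le|\xi-\xi'|\le C_0)\ge c,
\]
and let $\zeta$ have the law of $|\xi-\xi'|$ conditioned on this event. A \emph{lazy sign} takes the values $\pm1$ with probability $\nu/2$ each and is $0$ otherwise. Its characteristic function is $\psi(t)=1-\nu(1-\cos t)$. We have $|\varphi(t)|\le\exp(-2\nu\,\E(1-\cos\zeta t))$. Jensen's inequality and the bound $e^{-x}\le1-x/2$ on $[0,1]$ give the first of the inequalities
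\begin{equation}\label{lazy}
\prod_j|\varphi(y_j)|\le\E_\zeta\prod_j\psi(\zeta y_j),\qquad 0\le\prod_j\psi(y_j)\le e^{-a_0\tn y^2},
\end{equation}
and the second holds with $a_0=2\nu/\pi^2\le1/4$.

\begin{lemma}\label{det}
There are $a\in(0,a_0]$ and $\delta\in(0,1)$, depending only on $K$, with the following property. Let $M$ be an $m\times d$ matrix of independent lazy signs with $d\le\delta m$. Then for all $\eta\ge e^{-\delta m}$ and $v\in\R^d$,
\[
\E\Big[\gamma_\eta(Mv)\det\big(\eta^2+M^TM/m\big)^{-1/2}\Big]\le(C\Theta)^m,\qquad
\Theta=\int_\R e^{-\eta^2\theta^2/2-2a\tn{\theta v}^2}\,d\theta .
\]
\end{lemma}

\begin{proof}
Let $x$ be a row of $M$, let $\Pi$ be an orthogonal projection of rank $r$, and put
\[
\Psi(y)=\E\exp\big(\ii x^Ty-|\Pi x|^2/2\big).
\]
By the Hanson--Wright inequality, $\PP(|\Pi x|^2\le\nu r/2)\le2e^{-cr}$. Hence $|\Psi(y)|\le3e^{-c_1r}$ for some $c_1\in(0,1]$. On the other hand, if $g$ is a standard normal vector, then by \eqref{lazy}
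\[
|\Psi(y)|=\E\prod_j\psi\big(y_j+(\Pi g)_j\big)\le e^{-a_0\tn y^2/2}\,\E e^{a_0|\Pi g|^2}\le e^{r-a_0\tn y^2/2}.
\]
Take the geometric mean of these bounds, with weight $c_1/4$ on the second. This gives $|\Psi(y)|\le3\exp(-2ar-2a\tn y^2)$ for a constant $a\le c_1a_0/16$. Fourier inversion in each row now yields
\begin{equation}\label{rows}
\E\big[\gamma_\eta(Mv)\,e^{-\|M\Pi\|_{\HS}^2/2}\big]\le\Theta^me^{-2arm}.
\end{equation}

Put $\kappa^2=a/20$, and let $k(M)$ be the number of singular values of $M$ below $\kappa\sqrt m$. Suppose that $k(M)=k\ge1$. Then some $d\times k$ matrix $F$ with orthonormal columns has $\|MF\|_{\HS}^2\le\kappa^2mk$. Round each entry of $F$, independently and without bias, to an adjacent point of $(\kappa/\sqrt d)\Z$. The resulting matrix $F'$ satisfies
\[
\|F-F'\|_{\HS}^2\le\kappa^2k,\qquad \E_{F'}\|M(F-F')\|_{\HS}^2\le\frac{\kappa^2k}{4d}\|M\|_{\HS}^2\le\frac{\kappa^2mk}4 .
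\]
So $\|MF'\|_{\HS}\le\frac32\kappa\sqrt{mk}$ for some outcome $F'$. By Mirsky's inequality, at least $k/2$ singular values of $F'$ are at least $1/2$. Let $\Pi$ be the projection onto the span of the left singular vectors of $F'$ with singular value at least $1/2$. Then $\Pi\preceq4F'F'^T$, and so
\[
\|M\Pi\|_{\HS}^2\le9\kappa^2mk\le akm/2 .
\]
Since $\|F'\|_{\HS}\le2\sqrt k$, there are at most $(C/\kappa)^{dk}$ possible matrices $F'$. For small $\delta$ this is at most $e^{akm/4}$. Summing \eqref{rows} over the corresponding projections gives
\[
\E\big[\gamma_\eta(Mv)\,\ind\{k(M)=k\}\big]\le e^{akm/4}e^{akm/4}\,\Theta^me^{-akm}=\Theta^me^{-akm/2}.
\]
For $k=0$ the same bound follows from \eqref{rows} with $\Pi=0$. When $k(M)=k$, the determinant factor is at most $\kappa^{-d}e^{\delta mk}$. Take $\delta\le a/4$ and sum over $k$.
\end{proof}

From now on $a$ and $\delta$ are fixed as in Lemma \ref{det}, and
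\[
m=\lfloor\min(p,n)/3\rfloor,\qquad d=2\lfloor\delta m/2\rfloor .
\]
Thus $m\asymp d\asymp n$. We measure the arithmetic structure of a vector $v$ by
\[
\cI_b(v,T)=\int_{-T}^Te^{-b\tn{\theta v}^2}\,d\theta\qquad(b,T>0).
\]

\begin{lemma}\label{window}
{\rm(a)} If $|v-v'|\le r/T$, then $\cI_{2b}(v',T)\le e^{2br^2}\cI_b(v,T)$.

{\rm(b)} The integral of $e^{-4b\tn{\theta v}^2}$ over any interval of length $T$ is at most $\cI_b(v,T)$.

{\rm(c)} If $\alpha>0$ and $\tn{\theta v}\ge\alpha\theta/\ell$ for all $\theta\in[\ell,T]$ outside a set of measure at most $1$, then $\cI_{5b}(v,T)\le2+C_{b,\alpha}\,\cI_b(v,\ell)$.
\end{lemma}

\begin{proof}
Part (a) follows from $\tn{\theta v}^2\le2\tn{\theta v'}^2+2r^2$. For (b), let $\theta_*$ minimize $\tn{\theta v}$ on the closed interval. Then $\tn{(\theta-\theta_*)v}\le2\tn{\theta v}$ on that interval. For (c), apply (b) to $[j\ell,(j+1)\ell]$, $j\ge1$. Apart from the exceptional set, this interval contributes at most $e^{-b\alpha^2j^2}\cI_b(v,\ell)$.
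\end{proof}

The next lemma is the main step. It turns a lack of structure up to frequency $n$ into a lack of structure up to exponentially large frequencies.

\begin{lemma}\label{key}
Let $Y$ be an $m\times d$ matrix of independent copies of $\xi-\mu$, and let $\cY=\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$. Fix $K_1\ge1$. Let $D$ be a deterministic symmetric matrix of order $m+d$ with eigenvalues in $[n/K_1,K_1n]$. Let $f\in\R^{m+d}$, and let $v_0\in\R^d$ satisfy $\cI_{a/10}(v_0,n)\le K_1$. Let $\cE$ be the event that $\|Y\|\le K_1\sqrt n$ and that $(u,v)=(D-\cY)^{-1}f\in\R^m\times\R^d$ satisfies
\[
|u|\le K_1/\sqrt n,\qquad|v-v_0|\le K_1/n .
\]
Then there is $c=c(K,K_1)>0$ such that, for large $n$,
\[
\E\big[\ind_\cE\,e^{-a\tn{tv}^2}\big]\le te^{-cn}\qquad\text{for all }t\ge n^{3/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that for every $K_2$ there is $\alpha=\alpha(K,K_1,K_2)\in(0,1)$ such that, for $n\le t\le e^{\alpha^3n}$ and $T=\max(n,t/\sqrt n)$,
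\begin{equation}\label{step}
\PP\big(\cE,\ \cI_a(v,T)\le K_2,\ \tn{tv}\le\alpha t/T\big)\le e^{-n}.
\end{equation}
In this step $C$ may depend on $K,K_1,K_2$, but not on $\alpha$.

Let $\eta=2C_0\sqrt{\log T}/T$, let $g$ be an independent standard normal vector, and put
\[
(\tilde u,\tilde v)=(D-\cY)^{-1}(f+\eta g).
\]
The event $|g|\le2\sqrt n$ has probability at least $1/2$. If it occurs together with $\cE$, then $(\tilde u,\tilde v)$ is within $C\eta/\sqrt n\le C\alpha^{3/2}/T$ of $(u,v)$. For small $\alpha$ this distance is at most $\alpha/T$. By Lemma \ref{window}(a), the probability in \eqref{step} is therefore at most
\begin{equation}\label{noisy}
2\,\PP\big(\|Y\|\le K_1\sqrt n,\ |\tilde u|\le2K_1/\sqrt n,\ \tilde v\in\Sigma\big),
\end{equation}
where $\Sigma$ is the set of $v'\in\R^d$ such that
\[
|v'-v_0|\le2K_1/n,\qquad\operatorname{dist}\big(v',(2\pi/t)\Z^d\big)\le2\alpha/T,\qquad\cI_{2a}(v',T)\le e^{2a}K_2 .
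\]
A ball of radius $4K_1/n$ contains at most $(C+Ct/(n\sqrt d))^d\le(CT/n)^d$ points of $(2\pi/t)\Z^d$. Hence
\begin{equation}\label{vol}
\operatorname{vol}(\Sigma)\le\Big(\frac{CT}n\Big)^d\Big(\frac{C\alpha}{T\sqrt d}\Big)^d\le\big(C\alpha n^{-3/2}\big)^d .
\end{equation}

On the event $\|Y\|\le K_1\sqrt n$, the vector $(\tilde u,\tilde v)$ has density
\[
\rho(w)=\E\big[\ind\{\|Y\|\le K_1\sqrt n\}\,|\det(D-\cY)|\,\gamma_\eta((D-\cY)w-f)\big],\qquad w=(u',v').
\]
Bound the determinant by $(2K_1n)^{m+d}$ and then drop the indicator. Fourier inversion and \eqref{lazy} give
\begin{align*}
\rho(u',v')&\le\Big(\frac{2K_1n}{2\pi}\Big)^{m+d}\int_{\R^m}\int_{\R^d}e^{-\eta^2(|\theta|^2+|\theta'|^2)/2}\prod_{i,j}\big|\varphi(\theta_iv'_j+u'_i\theta'_j)\big|\,d\theta'\,d\theta\\
&\le(Cn)^{m+d}\,\E_{\zeta,M}\big[\gamma_{\eta/\zeta}(Mv')\,\gamma_{\eta/\zeta}(M^Tu')\big],
\end{align*}
where $M$ is an $m\times d$ matrix of lazy signs. On the ball $|u'|\le2K_1/\sqrt n$ we have $1\le C^nn^{-m}\gamma_{1/n}(u')$. A Gaussian integration then shows that, for any $\eta'>0$,
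\begin{align*}
\int_{|u'|\le2K_1/\sqrt n}\gamma_{\eta'}(M^Tu')\,du'&\le C^nn^{-m}\det\big(\eta'^2+M^TM/n^2\big)^{-1/2}\\
&\le C^nn^{-m+d/2}\det\big(\eta'^2+M^TM/m\big)^{-1/2}.
\end{align*}
We apply Lemma \ref{det} to $v'\in\Sigma$ and $\eta'=\eta/\zeta$. For small $\alpha$ we have $\eta'\ge2\sqrt{\log T}/T\ge e^{-\delta m}$. The range $|\theta|>T$ contributes at most $1$ to $\Theta$, so $\Theta\le e^{2a}K_2+1$. We conclude that
\[
\int_{|u'|\le2K_1/\sqrt n}\rho(u',v')\,du'\le C^nn^{3d/2}\qquad(v'\in\Sigma).
\]
By \eqref{vol}, the quantity \eqref{noisy} is at most $C^n\alpha^d$. Since $d\ge cn$, a small $\alpha$ gives \eqref{step}.

\emph{Step 2.} On $\cE$, Lemma \ref{window}(a) bounds $\cI_{a/5}(v,n)$, and hence $\cI_a(v,n)$, by a constant. Apply \eqref{step} with this constant as $K_2$ and with $n\le t\le n^{3/2}$, so that $T=n$. By Fubini's theorem and Markov's inequality, there is an event $\cE'\subset\cE$ with $\PP(\cE\setminus\cE')\le n^{3/2}e^{-n}$ on which $\tn{tv}\ge\alpha t/n$ for all such $t$ outside a set of measure at most $1$. By Lemma \ref{window}(c),
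\[
\cI_a(v,n^{3/2})\le K_3\quad\text{on }\cE',\qquad K_3=K_3(K,K_1).
\]

Now apply \eqref{step} again, with $K_2=K_3+2$ and the corresponding new $\alpha$. It shows that
\[
\Xi(t)=\ind_\cE\,\ind\{\cI_a(v,t)\le K_3+2\}\,e^{-a\tn{tv}^2}
\]
satisfies $\E\,\Xi(t)\le e^{-n}+e^{-a\alpha^2n}$ for $n^{3/2}\le t\le e^{\alpha^3n}$. The derivative of $\cI_a(v,t)$ in $t$ is $2e^{-a\tn{tv}^2}$. So if $\cE'$ occurs and $\cI_a(v,t)>K_3+2$, then $\int_{n^{3/2}}^t\Xi\ge1$. Thus, in this range of $t$,
\[
\E\big[\ind_\cE e^{-a\tn{tv}^2}\big]\le\E\,\Xi(t)+\int_{n^{3/2}}^t\E\,\Xi(\theta)\,d\theta+n^{3/2}e^{-n}\le te^{-cn}.
\]
For larger $t$ the assertion is trivial once $c\le\alpha^3$.
\end{proof}

Relabel the indices so that $\{1,2\}$ is an edge. Let $A'$ and $H'$ be obtained from $A$ and $H$ by deleting the first two rows and columns. Let $x$ and $y$ be the first and second columns of $A$ without their first two coordinates. Then $x$, $y$, $A_{12}$ and $H'$ are independent.

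\begin{lemma}\label{bilinear}
Fix $s\in[L/2,2L]$. On the event $\|H'\|\le C_1\sqrt n$ put $\overline G=(s-H')^{-1}$. There are $H'$-measurable variables $\beta(t)\in[0,1]$ such that, on this event,
\[
\Big|\E_{x,y}\big[\ind\{x\in F_1,\,y\in F_2\}\,e^{\ii tx^T\overline Gy}\big]\Big|\le\beta(t)
\]
for all Borel sets $F_1,F_2$, and such that $\E\beta(t)\le|t|^{1/2}e^{-cn}$ for $|t|\ge n^3$.
\end{lemma}

\begin{proof}
Choose sets $J,J_1,J_2$ of indices other than $1,2$, of sizes $d,d,m$, as follows. In case (i), $J$ consists of neighbors of $1$, while $J_1$ and $J_2$ are disjoint sets of neighbors of $2$. In case (ii), $J_1=J$ and $J_2$ is disjoint from $J$. Let $z$ be an independent vector supported on $J_1$, whose coordinates there are independent copies of $\xi-\xi'$.

Apply the Cauchy--Schwarz inequality to the expectation over $x$ and over the coordinates of $y$ outside $J_1$. This duplicates the coordinates of $y$ in $J_1$, and gives the first assertion with
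\[
\beta(t)^2=\E_z\prod_{j\in J}\big|\varphi\big(t(\overline Gz)_j\big)\big| .
\]
We set $\beta(t)=0$ if $\|H'\|>C_1\sqrt n$.

Define
\[
\omega=\frac{s^2}n,\quad v_0=\frac{H_{JJ_1}z}{n}\quad\text{in case (i)},\qquad
\omega=\frac s{\sqrt n},\quad v_0=\frac z{\sqrt n}+\frac{H_{JJ}z}{s\sqrt n}\quad\text{in case (ii)}.
\]
Let $u$ and $v$ be the restrictions of $w=\omega\overline Gz=\omega\sum_{j\ge0}s^{-j-1}H'^jz$ to $J_2$ and $J$. W.o.p.\ $|z|\le C\sqrt n$ and $\|H'\|\le C_1\sqrt n$, and then
\begin{equation}\label{uv}
|u|\le C/\sqrt n,\qquad|v-v_0|\le C/n .
\end{equation}
Indeed, in case (i) only even $j\ge2$ contribute to $u$, and only odd $j\ge3$ contribute to $v-v_0$. In case (ii) the contributing terms have $j\ge1$ and $j\ge2$, respectively.

We next show that w.o.p.
\begin{equation}\label{base}
\cI_{a/10}(v_0,n)\le C .
\end{equation}
Split $J_1$ into two halves. W.o.p.\ $|z|\le C\sqrt n$ and each half contains $cn$ coordinates with $C_0^{-1}\le|z_j|\le C_0$. Fix such a $z$, and let $\tilde z$ be its restriction to $J_1$ or to one half. Let $B$ be a matrix of independent copies of $\xi-\mu$ with at least $d/2$ rows. There is $c_0>0$ such that, for each fixed vector $y_0$ and each $|\theta|\le c_0n$,
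\begin{equation}\label{coarse}
\tn{y_0+\theta B\tilde z/n}^2\ge c\min(\theta^2,n)\quad\text{w.o.p.}
\end{equation}
To see this, let $U,U'$ be independent copies of a coordinate of $\theta B\tilde z/n$, and put $r=\min(|\theta|/\sqrt n,1)$. We have $|\E e^{\ii U}|\le e^{-c\theta^2/n}$ and $\E U^4\le C\theta^4/n^2$. So $1-\cos(U-U')$ has mean at least $cr^2$ and second moment at most $Cr^4$. The Paley--Zygmund inequality gives $\PP(\tn{U-U'}\ge cr)\ge c$. Hence $\PP(\tn{U+h}\ge cr/2)\ge c/2$ for every $h\in\R$. The rows of $B$ are independent, so \eqref{coarse} follows from Chernoff's inequality.

In case (i), \eqref{coarse}, Fubini's theorem and Markov's inequality show that w.o.p.\ $\tn{\theta v_0}^2\ge c\min(\theta^2,n)$ for all $|\theta|\le c_0n$ outside a set of measure at most $1$. Thus $\cI_{a/40}(v_0,c_0n)\le C$, and Lemma \ref{window}(b) gives \eqref{base}.

In case (ii), put $\ell=\sqrt n/C_0$. If $\|H_{JJ}\|\le C_1\sqrt n$ and $|\theta|\le\ell$, then
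\[
\tn{\theta v_0}\ge\tn{\theta z/\sqrt n}-C|\theta|/\sqrt n\ge c|\theta| .
\]
So $\cI_{a/50}(v_0,\ell)\le C$. For $\ell\le\theta\le n$, let $J',J''$ be the two halves of $J$. The restriction of $\theta v_0$ to $J'$ has the form
\[
y_0+(\theta\sqrt n/s)\,H_{J'J''}z_{J''}/n,
\]
where $y_0$ is independent of $H_{J'J''}$. By \eqref{coarse}, w.o.p.\ $\tn{\theta v_0}\ge c\theta/\ell$. As before, w.o.p.\ this holds for all $\theta\in[\ell,n]$ outside a set of measure at most $1$. Lemma \ref{window}(c) now gives \eqref{base}.

Finally, let $Y=H_{J_2J}$, and let $H^\circ$ be $H'$ with this block and its transpose replaced by zero. Condition on $z$ and $H^\circ$, which determine $v_0$ and are independent of $Y$. W.o.p.\ they satisfy \eqref{base} and $\|H^\circ\|\le2C_1\sqrt n$. Let $D^{-1}$ be the principal submatrix of $(s-H^\circ)^{-1}$ on $J_2\cup J$. The eigenvalues of $D$ lie in $[s/2,2s]$. Restrict the identity
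\[
w=(s-H^\circ)^{-1}\big(\omega z+(H'-H^\circ)w\big)
\]
to $J_2\cup J$. This gives $(D-\cY)(u,v)=f$ for a vector $f$ determined by $z$ and $H^\circ$. Thus Lemma \ref{key} applies with some $K_1=K_1(K)$, and by \eqref{uv} its event $\cE$ holds w.o.p. For $|t|\ge n^3$ we have $n^{3/2}\le\zeta|t|/\omega\le|t|$. Hence, by \eqref{lazy},
\[
\E\beta(t)^2\le|t|e^{-cn}+Ce^{-cn},
\]
which proves the lemma.
\end{proof}

\section{Proof of Theorem 1.1}

We first prove the smoothing identity \eqref{smooth} and then combine it with Lemma \ref{low}. Corollary \ref{cor} and Proposition \ref{atom} are proved at the end of the section.

Let $A_\tau$ be obtained from $A$ by adding $\tau$ to $A_{12}$ and $A_{21}$, and let $\lambda(\tau)=\lambda_1(A_\tau)$. Let $\Omega$ be the event that $\|H\|\le C_1\sqrt n$ and $(A\ee)_i\ge L\ee_i/2$ for $i=1,2$. We have $L\ee_i\asymp\sqrt n$, and $(H\ee)_i$ has bounded subgaussian norm. So $\Omega$ holds w.o.p.

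Suppose that $\Omega$ holds and $|\tau|\le\sqrt n$. Then $\|A_\tau-\E A\|\le C\sqrt n$. Hence $\lambda(\tau)=L+O(\sqrt n)$ exceeds all other eigenvalues by at least $L/2$, and it has a unit eigenvector $w$ with $|w-\ee|\le Cn^{-1/2}$. The rows of $A_\tau$ have norm $O(\sqrt n)$, so
\[
\lambda(\tau)w_i=(A_\tau w)_i=(A\ee)_i+O(1).
\]
Thus $w_1,w_2\ge c/\sqrt n$. The perturbation formulas for a simple eigenvalue give
\begin{equation}\label{deriv}
\lambda'(\tau)=2w_1w_2\ge c/n,\qquad|\lambda''(\tau)|\le C/n .
\end{equation}
A unit vector $g$ with $g_1=g_2=0$ satisfies $(g^Tw)^2\le1-w_1^2$, and so $g^TA_\tau g\le\lambda(\tau)-Lw_1^2/2$. Therefore, for a constant $c_2>0$,
\begin{equation}\label{gap}
\lambda_1(A')\le\lambda(\tau)-c_2 .
\end{equation}

We use the kernel
\[
k(\tau)=e^{-\tau^2/2}\,\frac{\sin(2n^3\tau)}{\pi\tau},\qquad
\hat k(t)=\int k(\tau)e^{\ii t\tau}\,d\tau=\int_{-2n^3}^{2n^3}\gamma_1(t-\theta)\,d\theta .
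\]
It satisfies $|k(\tau)|\le n^3e^{-\tau^2/2}$, $|k'|\le Cn^6$ and $0\le\hat k\le1$. Moreover $1-\hat k(t)\le e^{-n}$ for $|t|\le n^3$.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the identity \eqref{smooth}.} The range $|\tau|>\sqrt n$ and the complement of $\Omega$ contribute $O(e^{-cn})$. If $s\notin[L/2,2L]$, then on $\Omega$ the event $\lambda(\tau)\le s$ does not depend on $\tau\in[-\sqrt n,\sqrt n]$. In that case \eqref{smooth} follows from $\hat k(0)=1+O(e^{-n})$.

Now fix $s\in[L/2,2L]$ and, for a large constant $C_2$, put
\[
\Omega_s=\big\{\|H'\|\le C_1\sqrt n,\ \lambda_1(A')\le s-c_2,\ |x|\le C_2\sqrt n,\ |y|\le C_2\sqrt n\big\}.
\]
By \eqref{gap}, $\Omega\cap\{\lambda(\tau)\le s\}\subset\Omega_s$ for $|\tau|\le\sqrt n$. It therefore suffices to prove \eqref{smooth} with every event intersected with $\Omega_s$.

Condition on $A_{12}$ and on a matrix $A'$ that satisfies the first two conditions of $\Omega_s$. Put $G=(s-A')^{-1}$. The symmetric matrix $G-\overline G=\overline G\,(\E A')\,G$ has rank at most two and bounded norm. Write it as $\kappa_1g_1g_1^T+\kappa_2g_2g_2^T$, with unit vectors $g_j$ and $|\kappa_j|\le C$. Let
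\[
q_1(x)=s-A_{11}-x^TGx,\qquad q_2(y)=s-A_{22}-y^TGy,\qquad b=x^T\overline Gy .
\]
Note that $q_1,q_2\le2L$. By the Schur complement criterion, $\lambda(\tau)\le s$ holds if and only if $q_1\ge0$, $q_2\ge0$ and $|A_{12}+\tau+x^TGy|\le\sqrt{q_1q_2}$. The last condition says that $b+\tau\in I(x,y)$, where $I(x,y)$ is the closed interval with
\[
\text{center }\ -A_{12}-\sum_{j=1}^2\kappa_j\,(g_j^Tx)(g_j^Ty)\qquad\text{and half-length }\ \sqrt{q_1(x)}\sqrt{q_2(y)} .
\]
For a function $h$ put $\mathcal Dh(b)=h(b)-\int k(\tau)h(b+\tau)\,d\tau$. We must show that
\begin{equation}\label{goal}
\E\big[\ind_{\Omega_s}\,\ind\{q_1,q_2\ge0\}\,\mathcal D\ind_{I(x,y)}(b)\big]=O(e^{-cn}).
\end{equation}

Let $\varepsilon\in(0,1)$. For $|x|\le C_2\sqrt n$ and $q_1(x)\ge0$, the three numbers $\sqrt{q_1(x)}$, $g_1^Tx$, $g_2^Tx$ are $O(\sqrt n)$. Divide these vectors $x$ into $O((n/\varepsilon)^3)$ classes, on each of which the three numbers vary by at most $\varepsilon/\sqrt n$. Do the same for $y$. On a product $F_1\times F_2$ of classes, the endpoints of $I(x,y)$ vary by $O(\varepsilon)$. So there are functions $h_\pm$, each either zero or a trapezoid of height one with ramps of width $\varepsilon$, such that
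\[
h_-\le\ind_{I(x,y)}\le h_+\ \text{ for }(x,y)\in F_1\times F_2,\qquad\int(h_+-h_-)\le C\varepsilon .
\]
Since $|k|\le n^3$, on this product we have
\[
\mathcal Dh_--Cn^3\varepsilon\le\mathcal D\ind_{I(x,y)}\le\mathcal Dh_++Cn^3\varepsilon .
\]
Moreover,
\[
\mathcal Dh_\pm(b)=\frac1{2\pi}\int\hat h_\pm(-t)\,(1-\hat k(t))\,e^{\ii tb}\,dt,\qquad|\hat h_\pm(t)|\le\min\Big(Cn,\frac4{\varepsilon t^2}\Big).
\]
Apply Lemma \ref{bilinear} on each product of classes, sum over the products, and take the expectation over $A'$ and $A_{12}$. Let $c_3\le1$ be a valid constant $c$ in that lemma. The left side of \eqref{goal} has modulus at most
\[
Cn^3\varepsilon+C\Big(\frac n\varepsilon\Big)^6\Big(n^4e^{-n}+\frac{e^{-c_3n}}{\varepsilon}\int_{n^3}^\infty t^{-3/2}\,dt\Big).
\]
The choice $\varepsilon=e^{-c_3n/8}$ proves \eqref{goal}, and hence \eqref{smooth}.

\emph{Step 2: an approximate density.} Let $k_0$ be $k$ multiplied by the trapezoid that equals $1$ for $|\tau|\le\sqrt n-1$ and $0$ for $|\tau|\ge\sqrt n$. On $\Omega$, push the signed measure $k_0(\tau)\,d\tau$ forward by the increasing map $\tau\mapsto\lambda(\tau)$. The image has density $k_0(\tau)/\lambda'(\tau)$ at $\lambda(\tau)$, and density zero elsewhere. By \eqref{deriv}, this density is Lipschitz on $\R$ with constant at most
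\[
\operatorname*{ess\,sup}_{|\tau|\le\sqrt n}\Big(\frac{|k_0'|}{\lambda'^2}+\frac{|k_0\lambda''|}{\lambda'^3}\Big)\le Cn^8 .
\]
Let $f$ be the expectation of $\ind_\Omega$ times this density. Then $f$ is $Cn^8$-Lipschitz, and \eqref{smooth} gives
\begin{equation}\label{cdf}
\PP(\lambda_1(A)\le s)=\int_{-\infty}^sf+O(e^{-cn})\qquad\text{uniformly in }s .
\end{equation}

\emph{Step 3: identification of $f$.} Let $\eta=n^{-9}$. The Lipschitz bound gives $|f-f*\gamma_\eta|\le C/n$. By \eqref{cdf} and integration by parts,
\[
f*\gamma_\eta(s)=\E\gamma_\eta(s-\lambda_1(A))+O(n^9e^{-cn}).
\]
Fourier inversion gives
\[
\E\gamma_\eta(s-\lambda_1(A))=\frac1{2\pi}\int e^{-\ii ts-\eta^2t^2/2}\,\E e^{\ii t\lambda_1(A)}\,dt .
\]
The range $|t|>n^{10}$ contributes $O(e^{-n})$. By Lemma \ref{low}, the right side therefore equals $\gamma_{\sigma_0}(s-s_0)+O(1/n)$. Hence $f(s)=\gamma_{\sigma_0}(s-s_0)+O(1/n)$ uniformly in $s$. Let $Z_0=s_0+\sigma_0g$, with $g$ standard normal. Then \eqref{cdf} shows that
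\begin{equation}\label{forA}
\PP(\lambda_1(A)\in I)=\PP(Z_0\in I)+O\big(|I|/n+e^{-cn}\big)
\end{equation}
for intervals $I=(s_1,s_2]$. Taking limits extends this to all bounded intervals. In case (ii) we have $\lambda_1(S)=\lambda_1(A)-\mu$, and the proof is complete.

\emph{Step 4: case (i).} Here $\lambda_1(W)=\lambda_1(A)^2/n$. Both $\lambda_1(A)$ and $Z_0$ lie in $[L/2,2L]$ w.o.p., and on this interval the map $s\mapsto s^2/n$ has derivative $\asymp1$. Applying \eqref{forA} to the preimage of $I$ gives
\[
\PP(\lambda_1(W)\in I)=\PP\big(Z_0^2/n\in I,\ Z_0\in[L/2,2L]\big)+O\big(|I|/n+e^{-cn}\big).
\]
Furthermore,
\[
\frac{Z_0^2}n=p\mu^2+\Big(1+\frac pn\Big)\sigma^2+2\mu\sigma\sqrt{\frac pn}\;g+O\Big(\frac{1+g^2}n\Big),
\]
and the derivative of $Z_0^2/n$ in $g$ is $2\mu\sigma\sqrt{p/n}+O((1+|g|)/n)$. Compare the density of $Z_0^2/n$ on the event $Z_0\in[L/2,2L]$ with the density of $Z$. On the image of $\{|g|\le n^{1/4}\}$ they differ by $O(1/n)$. Outside this image both are $O(e^{-c\sqrt n})$. This proves \eqref{llt}.
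\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Given $s\in[\varepsilon n,(1-\varepsilon)n]$, let $\xi$ be Bernoulli with parameter $q=(s-1)/(n-2)$. For large $n$, condition \eqref{ass} holds with $K$ depending only on $\varepsilon$. In case (ii) we have $\E Z=(n-1)q+1-q=s$. Let $I$ be the interval of length $e^{-cn/2}$ centered at $s$, with $c$ as in Theorem \ref{main}. For large $n$, $\PP(Z\in I)$ exceeds the right side of \eqref{llt}. So some graph on $n$ vertices has its largest adjacency eigenvalue, which is its spectral radius, in $I$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{atom}]
Write $X=\left(\begin{smallmatrix}X_1&X_2\\X_3&X_4\end{smallmatrix}\right)$ with square blocks of order $n/2$. The matrices $X_1$, $\one\one^T-X_2$, $\one\one^T-X_3$ and $X_4$ are independent and have the same law. The list of row and column sums of such a matrix takes at most $(n/2+1)^n\le n^n$ values. By H\"older's inequality, the four lists coincide with probability at least $n^{-3n}$. When they do, every row and column of $X$ sums to $n/2$. Then $\|X\|=n/2$ and $\lambda_1(W)=n/4$.
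\end{proof}

\end{document}
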